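\documentclass[prl,twocolumn,amsmath]{revtex4}

\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Energy equals entropy in hidden-variable models: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Schwab, Nemenman, and Mehta showed that when the parameters of a large
log-linear model fluctuate unobserved, the energy of a state equals its
microcanonical entropy to leading order. This is the thermodynamic form of
Zipf's law. It applies to states whose maximum-likelihood parameters lie in the
support of the fluctuations, match all the observables of the model, and avoid
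first-order transitions. Their derivation evaluates the energy by Laplace's
method and the entropy by the G\"artner-Ellis theorem. Here we give a short,
complete proof that uses neither tool and evaluates neither quantity. One
elementary inequality, taken at the maximum-likelihood parameters, bounds the
difference from one side. The same inequality, averaged over the hidden
parameters, bounds it from the other. The proof covers discrete or continuous
variables, static interactions, and any fixed distribution of the hidden
parameters, and it gives an explicit error at finite system size.
\end{abstract}

\maketitle

Activity patterns of neural populations and sequences in antibody repertoires
share a simple statistical regularity \cite{mora2010,mora2011}. When the states
$\bx$ of such a system are listed from most to least probable, the probability
is roughly inversely proportional to the rank,
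\begin{equation}
P(\bx)\propto 1/r(\bx).
\label{zipf}
\end{equation}
This is Zipf's law. Mora and Bialek \cite{mora2011} translated it into
thermodynamics. For a system with $N$ components, define the energy and the
entropy per component by
\begin{equation}
E(\bx)=-\frac1N\ln P(\bx),\qquad S(\bx)=\frac1N\ln W,
\label{defs}
\end{equation}
where $W$ counts the states that are macroscopically the same as $\bx$. In
these terms the law says that $E-S\to0$ as $N\to\infty$.

Schwab, Nemenman, and Mehta (SNM) \cite{snm} found that this equality needs no
tuning when the system is driven by hidden variables. They computed $E$ with
Laplace's method, computed $S$ with the G\"artner-Ellis theorem, and recognized
the same Legendre transform in both answers. They also remarked that a broadly
distributed order parameter should force the equality.

Several shorter explanations have followed. Aitchison, Corradi, and Latham
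\cite{acl} express the rank exactly through the distribution of the energy, and
argue that hidden variables make this distribution broad. They measure
broadness by the variance, which does not by itself bound the weight near a
given energy. Cubero {\em et al.}\ \cite{cubero} apply asymptotic equipartition
to typical states, with the hidden variable held fixed. Ngampruetikorn,
Nemenman, and Schwab \cite{nns} treat conditionally independent spins by
replacing the likelihood with a delta function. These arguments explain the
mechanism, but they do not prove the equality state by state in the general
model. Rigorous estimates of the relevant counts and mixtures, finer than ours,
are known in source coding for independent and Markov sequences \cite{iri}.
They rest on local limit theorems and Laplace's method.

Here we prove the theorem of SNM by bounding the product
\begin{equation}
W P(\bx)=e^{N(S-E)}
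\label{product}
\end{equation}
directly. Given the hidden parameters, macroscopically equal states are almost
equally likely, so their number times the probability of one of them is nearly
the probability of the macrostate. This comparison is familiar from the method
of types \cite{iri} and from the equivalence of ensembles
\cite{ellis,touchette}. Our point is that it can simply be averaged over the
hidden parameters. The marginal $P(\bx)$ then appears without having to be
computed, and the intuition of Refs.~\cite{snm,acl,nns} becomes a proof.

{\em A simple model ---} Take $N$ spins that point up independently with a
hidden probability $p$. In terms of a hidden field, $p=e^h/(2\cosh h)$. Let $p$
have a density $w(p)$ that does not depend on $N$. A state $\bs$ with $n$ up
spins is one of $W=\binom Nn$ equally likely states, so
\begin{equation}
W P(\bs)=\int_0^1\! dp\; w(p)\binom Nn p^n(1-p)^{N-n}
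\end{equation}
is the probability of seeing $n$ up spins. It is therefore at most one.

It is also not very small. The factor multiplying $w$ is $1/(N+1)$ times a beta
density with mean $(n+1)/(N+2)$ and variance less than $1/(4N)$, as in Bayes's
billiard problem. Suppose that $n/N\to\bar p\in(0,1)$ and that $w\ge w_0>0$ in
a neighborhood of $\bar p$. By Chebyshev's inequality, for large $N$ this
neighborhood holds at least half of the beta distribution. Hence
\begin{equation}
\frac{w_0}{2(N+1)}\le W P(\bs)\le 1 ,
\end{equation}
and $E-S=O(N^{-1}\ln N)$. We did not have to estimate $P(\bs)$ or $\binom Nn$
separately.

{\em A generic model ---} The same two bounds prove the general result. As in
Ref.~\cite{snm}, let $\bx=(x_1,\dots,x_N)$ have the conditional distribution
\begin{equation}
P(\bx|\bg)=\frac{e^{-N\bg\cdot\cO(\bx)}}{Z(\bg)},\qquad
Z(\bg)=\sum_{\by}e^{-N\bg\cdot\cO(\by)},
\label{model}
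\end{equation}
with $M$ parameters $g_\mu$ and arbitrary observables $\cO_\mu$. For continuous
variables, read sums as integrals, numbers of states as volumes, and $P$ as a
density. The first $K\le M$ parameters fluctuate and the rest are static. The
observed distribution is
\begin{equation}
P(\bx)=\int Q(d\bg)\,P(\bx|\bg),
\end{equation}
where $Q$ is any probability measure on vectors $\bg$ that have the given
static entries and $Z(\bg)<\infty$. We keep $M$, $K$, and $Q$ fixed as $N$
grows, and we use the norm $\|\bg\|=\sum_\mu|g_\mu|$.

The macrostate of $\bx$ at resolution $\epsilon>0$ is the window
\begin{equation}
A=\{\by:\ |\cO_\mu(\by)-\cO_\mu(\bx)|\le\epsilon\ \text{for all }\mu\le M\}.
\end{equation}
Let $W$ be its number of states and $S_\epsilon(\bx)=N^{-1}\ln W$. As usual,
the microcanonical entropy is obtained by letting $N\to\infty$ and then
$\epsilon\to0$ \cite{touchette}.

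Write $c_N=N^{-1}\ln Z$, which is convex by H\"older's inequality, and let
$\av{\cdot}_{\bg}$ be the average under Eq.~(\ref{model}). On any open set
where $Z$ is finite, $\partial_\mu c_N=-\av{\cO_\mu}_{\bg}$, and so
\begin{equation}
\frac{\partial\ln P(\by|\bg)}{\partial g_\mu}
=N\left[\av{\cO_\mu}_{\bg}-\cO_\mu(\by)\right].
\label{score}
\end{equation}
A saddle point of $\bx$ is a vector $\bg^*$ in such a set that has the given
static entries and solves
\begin{equation}
\av{\cO_\mu}_{\bg^*}=\cO_\mu(\bx)
\label{saddle}
\end{equation}
for $\mu=1,\dots,K$. With its hypotheses written out, the result of SNM is the
following.

\medskip\noindent
{\bf Theorem.} {\em For each $N$, let $\bx$ be a state with a saddle point
$\bg^*$. Suppose that, as $N\to\infty$,

{\rm(i)} $\bg^*$ tends to a point $\gb$ in the support of $Q$;

{\rm(ii)} Eq.~(\ref{saddle}) also holds for $\mu=K+1,\dots,M$, up to errors
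that tend to zero;

{\rm(iii)} $c=\lim c_N$ exists and is finite near $\gb$, and is differentiable
at $\gb$.

\noindent Then, for every $\epsilon>0$,
\begin{equation}
\limsup_{N\to\infty}|E(\bx)-S_\epsilon(\bx)|\le\epsilon\|\gb\| .
\label{theorem}
\end{equation}
Thus the energy equals the microcanonical entropy. Their common value is
$s(\gb)=c(\gb)-\gb\cdot\nabla c(\gb)$.}
\medskip

Condition (i) says that $Q$ is broad enough to reach the saddle point.
Condition (ii) is empty when $K=M$, and is the condition of SNM on static
interactions when $K<M$. Condition (iii), the absence of a first-order
transition, is the hypothesis of the G\"artner-Ellis theorem that they invoke.
We need it at one point only.

To prove the theorem, observe that for $\by\in A$ the ratio
$P(\bx|\bg)/P(\by|\bg)=e^{N\bg\cdot[\cO(\by)-\cO(\bx)]}$ lies between
$e^{-N\epsilon\|\bg\|}$ and $e^{N\epsilon\|\bg\|}$. Multiply by $P(\by|\bg)$
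and sum over $A$:
\begin{equation}
e^{-N\epsilon\|\bg\|}\,P(A|\bg)\le W P(\bx|\bg)\le e^{N\epsilon\|\bg\|}.
\label{key}
\end{equation}
Both halves of the theorem come from this inequality.

For the first half, take $\bg=\bg^*$. The function $\ln P(\bx|\bg)$ is concave
in the fluctuating parameters and stationary at $\bg^*$, so it is largest
there. An average cannot exceed the maximum, and therefore
\begin{equation}
W P(\bx)\le W P(\bx|\bg^*)\le e^{N\epsilon\|\bg^*\|}.
\label{upper}
\end{equation}

For the second half, we will average over the ball
$B_\delta=\{\bg:\|\bg-\gb\|<\delta\}$. Suppose that
$N\delta\epsilon\ge2\ln(4M)$, that $Z$ is finite on $B_{2\delta}$, and that
\begin{equation}
|\av{\cO_\mu}_{\bg}-\cO_\mu(\bx)|\le\epsilon/2
\quad\text{for }\bg\in B_{2\delta},\ \mu\le M.
\label{nojump}
\end{equation}
We check below that this holds for small $\delta$ and large $N$. If
$\by\notin A$, then for some $\mu$ the slope in Eq.~(\ref{score}) has a fixed
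sign and magnitude at least $N\epsilon/2$ throughout $B_{2\delta}$. So for
$\bg\in B_\delta$, one of the $2M$ vectors
$\bg'=\bg\pm\delta\,\mathbf e_\mu$, where $\mathbf e_\mu$ are the coordinate
vectors, has $P(\by|\bg')\ge e^{N\delta\epsilon/2}P(\by|\bg)$. Each of these
$2M$ distributions has total mass one, so
\begin{equation}
1-P(A|\bg)\le 2M e^{-N\delta\epsilon/2}\le\tfrac12 .
\label{half}
\end{equation}
(This is Chernoff's bound \cite{chernoff}, written with likelihoods.) Now
integrate the left inequality of Eq.~(\ref{key}) against $Q$, keeping only
$B_\delta$, as is customary in Bayesian asymptotics \cite{schwartz}. With
$R=\|\gb\|+\delta$, this gives
\begin{equation}
W P(\bx)\ge\tfrac12\,e^{-N\epsilon R}\,Q(B_\delta).
\label{lower}
\end{equation}
By Eq.~(\ref{product}), the two halves together say that
\begin{equation}
-\epsilon\|\bg^*\|\le E(\bx)-S_\epsilon(\bx)
\le\epsilon R+\frac1N\ln\frac{2}{Q(B_\delta)} .
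\label{finite}
\end{equation}
By (i), $Q(B_\delta)$ is a positive constant. Letting $N\to\infty$ and then
$\delta\to0$ gives Eq.~(\ref{theorem}).

The check of Eq.~(\ref{nojump}) is the textbook fact that derivatives of convex
functions converge where the limit is differentiable
\cite{griffiths,rockafellar}. We include its proof. Put $\bu=-\nabla c(\gb)$
and $f(\bv)=c_N(\gb+\bv)-c_N(\gb)+\bv\cdot\bu$. By (iii), for every small
enough $\delta$ and then all large $N$, we have $f\le\delta\epsilon/4$ at the
$2M$ points $\pm4\delta\,\mathbf e_\mu$. By convexity the same bound holds on
their hull $\|\bv\|\le4\delta$, and $f(\bv)\ge-f(-\bv)$ gives
$|f|\le\delta\epsilon/4$ there. A derivative of a convex function lies between
its backward and forward difference quotients. With step $2\delta$, this yields
\begin{equation}
|\av{\cO_\mu}_{\bg}-u_\mu|=|\partial_\mu f(\bg-\gb)|\le\epsilon/4
\quad\text{on }B_{2\delta}.
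\label{means}
\end{equation}
Apply this at $\bg^*$. Since $\epsilon$ is arbitrary, Eq.~(\ref{saddle}) and
(ii) give $\cO(\bx)\to\bu$, and Eq.~(\ref{nojump}) follows for large $N$.

The common value was not needed for the equality, but it can now be read off. We
have $-N^{-1}\ln P(\bx|\gb)\to\gb\cdot\bu+c(\gb)=s(\gb)$. Thus
Eqs.~(\ref{key}) and (\ref{half}) at $\bg=\gb$ give
$\limsup|S_\epsilon-s(\gb)|\le\epsilon\|\gb\|$. As $E$ does not depend on
$\epsilon$, it tends to $s(\gb)$. This completes the proof.

Since $\gb$ is a stationary point of the convex function
$\bg\cdot\bu+c(\bg)$, the value $s(\gb)$ is its minimum. We have therefore also
recovered the formulas of SNM for $E$ and $S$, apart from the additive constant
by which they normalize the entropy. If $\bg^*$ only stays in a compact set of
support points satisfying (iii), the theorem applies along subsequences, so the
equality is uniform on such sets.

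One may prefer to pose the saddle-point equations after the limit, assuming
(iii) and $\cO(\bx)\to\bu$ for some $\gb$ in the support of $Q$. This case is
covered whenever the saddle is nondegenerate, in the weak sense that $\gb$
strictly minimizes $\bg\cdot\bu+c(\bg)$ over the fluctuating parameters.
Indeed, finite convex functions with a finite pointwise limit on an open convex
set converge uniformly on its compact subsets (Theorem 10.8 of
Ref.~\cite{rockafellar}). So on any small sphere about $\gb$ in the fluctuating
parameters, $\bg\cdot\cO(\bx)+c_N(\bg)$ eventually exceeds its value at the
center, and has its minimum inside. This gives (i), and Eq.~(\ref{means}) gives
(ii).

Condition (iii) cannot simply be dropped. Take $K=M=1$ and $2^N$ states, with
$\cO=0$ on two of them and the others split equally between $\cO=1$ and
$\cO=-1$. Then $c(g)=\ln2+|g|$. A state with $\cO=0$ has $g^*=0$, so
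$P(\bx)\le2^{-N}$ and $E\ge\ln2$ for every $Q$. Yet $S_\epsilon\to0$ for
$\epsilon<1$.

Two models from Ref.~\cite{snm} show how the result is used. In the fully
connected Ising model, with fluctuating field $h$ and static coupling $J$, the
observables are $\cO_1=-m$ and $\cO_2=-m^2/2+1/(2N)$, where $m$ is the
magnetization. Off the coexistence line $h=0$, $J>1$, the mean-field solution
\cite{ellis} gives a differentiable $c$ with gradient
$(\bar m,\bar m^2/2)$, where $\bar m$ is the equilibrium magnetization. Given
(i), Eq.~(\ref{means}) shows that matching $\cO_1$ also matches $\cO_2$ in the
limit. So the theorem applies, even at the critical point.

For non-identical spins, $P(\bs|\beta)\propto e^{-\beta\sum_ih_i\sigma_i}$, we
can use Eq.~(\ref{finite}) with no limiting free energy at all. If
$N^{-1}\sum_ih_i^2\le\chi$ for a constant $\chi$, then
$\av{\cO}_\beta=-N^{-1}\sum_ih_i\tanh\beta h_i$ has slope at most $\chi$ in
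magnitude. Center the ball at $\beta^*$, and take $\delta=(\chi N)^{-1/2}$ and
$\epsilon=4\chi\delta$. Then Eq.~(\ref{nojump}) holds and
$N\delta\epsilon=4>2\ln4$. For Gaussian $Q$ and bounded $\beta^*$, we obtain
$E-S_\epsilon=O(N^{-1/2})$ for every such choice of the fields $h_i$.

Finally, the same bounds give the rank form of the law, and here condition (ii)
is not needed. This is in line with the argument of Ref.~\cite{acl}. {\em Let
the states be discrete. Suppose that the values $s(\gb)$, taken over the points
of the support of $Q$ that satisfy} (iii), {\em cover an open interval $I$.
Then every sequence of states with $E(\bx)\to E_0\in I$ obeys
\begin{equation}
\ln r(\bx)=-\ln P(\bx)+o(N),
\label{rank}
\end{equation}
however ties are ordered.} The first $r(\bx)$ states each have probability at
least $P(\bx)$, so $r(\bx)P(\bx)\le1$. For the other direction, choose such a
$\gb$ with $s=s(\gb)<E_0$, and center the window $A$ at $\bu$ instead of
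$\cO(\bx)$. For small $\delta\le1$ and large $N$, Eq.~(\ref{means}) takes the
place of Eq.~(\ref{nojump}), so Eq.~(\ref{half}) still holds. On $A$, the
quantity $-N^{-1}\ln P(\by|\gb)$ is within $\epsilon R+o(1)$ of $s$. Since
$\frac12\le P(A|\gb)\le1$, so is $N^{-1}\ln W$. Observables differ by at most
$2\epsilon$ across $A$, so Eq.~(\ref{lower}) holds for every $\by\in A$ in
place of $\bx$, with $2\epsilon$ in the exponent. Hence
$E(\by)\le s+3\epsilon R+o(1)$, uniformly on $A$. For small $\epsilon$ this is
below $E_0$, so eventually all of $A$ precedes $\bx$ and $r(\bx)\ge W$. Thus
$\liminf N^{-1}\ln r(\bx)\ge s-\epsilon R$. Letting $\epsilon\to0$ and
$s\uparrow E_0$ proves Eq.~(\ref{rank}).

{\em Discussion ---} Energy and entropy agree because, up to the resolution of
the window, $e^{N(S-E)}$ behaves like the probability of a macrostate. It
cannot exceed one. Nor can it be exponentially small, because with a fixed
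positive probability the hidden parameters make that macrostate typical. Making
this precise takes only normalization and convexity. There is no expansion
about the saddle point, no large deviation principle, and no Legendre duality.

The proof also shows how little is asked of the hidden variables. Their
distribution enters Eq.~(\ref{finite}) only through the mass of one ball, so it
needs no density, smoothness, or decay at infinity. Its breadth serves to set
the range of energies over which the equality holds, and hence the range of
ranks in Eq.~(\ref{rank}). These statements concern exact probabilities on the
exponential scale in $N$. They do not determine the prefactor in
Eq.~(\ref{zipf}), or how many samples are needed to see the law in an
experiment, a question studied in Ref.~\cite{nns}.

\end{document}
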